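\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\btw}{\mathrm{SLRD}_{btw}}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\PVar}{\mathit{PVar}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\locs}{\mathit{locs}}
\newcommand{\img}{\mathit{img}}
\newcommand{\Int}{\mathit{Int}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}

\title{Entailment up to a Constant Factor in Bounded Tree Width
Separation Logic with Credits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Entailment in Separation Logic with recursive definitions is decidable
when the definitions are progressing, connected and established. We
extend this theorem to definitions that also store credits, as used in
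amortized resource analysis, with non-negative integer amounts in any
number of currencies. Under the same three conditions, it is decidable
whether one formula entails another once the credits of the first are
multiplied by a suitable constant. Without credits this is ordinary
entailment, and with them the problem remains 2EXPTIME-complete. The
algorithm computes a constant whenever one exists. We also show that if
any monotone function vanishing at zero yields enough credits, then a
linear one does. The constant cannot be fixed in advance: for every $K$,
no algorithm separates the valid entailments from those that fail even
with $K$ times the credits, already for predicates that define binary
trees.
\end{abstract}

\section{Introduction}

Separation Logic \cite{reynolds} specifies a linked data structure by
splitting the heap into disjoint parts, and it reaches structures of
unbounded size through recursive definitions. A verifier based on
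Separation Logic with Recursive Definitions (SLRD) has to discharge
entailments between such specifications, a problem that is undecidable
in general \cite{antonopoulos}. Iosif, Rogalewicz and Simacek \cite{irs}
proved it decidable for definitions that satisfy three conditions, called
progress, connectivity and establishment. Their fragment $\btw$ covers
lists, trees, and trees with parent pointers and linked leaves.

Proofs of running time use the same logic with one more atom. The
assertion $\$c$ stands for $c$ \emph{credits}, each of which pays for a
step of computation \cite{atkey,chargueraud}. Credits placed inside a
recursive definition describe the potential of a data structure, as in
Fig.~\ref{fig:tll}. Several \emph{currencies} keep different resources
apart \cite{haslbeck}. The amounts are often left unspecified, either
because a tool is to infer them \cite{atkey} or because only an
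asymptotic bound is claimed \cite{gueneau}.

\begin{figure}[h]
\[\begin{array}{rcl}
tll(x,p,l,r) & ::= & \$a * x\mapsto(\nil,\nil,p,r) \wedge x=l\\
 & | & \exists u,v,z.~\$b * x\mapsto(u,v,p,\nil) * tll(u,x,l,z) * tll(v,x,z,r)
\end{array}\]
\caption{The tree with linked leaves of \cite{irs}, with $a$ credits on
each leaf and $b$ credits on each inner node.}
\label{fig:tll}
\end{figure}

Credits take entailment out of reach of the finite abstractions used for
$\btw$. The credits demanded in one part of the heap may be stored far
away, and the right-hand side may unfold in many ways, with different
demands. Write $K\varphi$ for $\varphi$ with all credits, including those
in its definitions, multiplied by $K$. We prove the following for $\btw$
extended with non-negative integer credits.
\begin{enumerate}
\item Whether $K\varphi\models\psi$ holds for some $K$ is decidable and
  2EXPTIME-complete, and such a $K$ can be computed
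  (Theorem~\ref{thm:main}). The number of currencies is part of the
  input, and the definitions may be arbitrarily ambiguous.
\item There is nothing between linear and unbounded. If the credits
  needed by $\psi$ are bounded, currency by currency, by a monotone
  function of those supplied by $\varphi$ that vanishes at zero, then
  $K\varphi\models\psi$ for some $K$ (Theorem~\ref{thm:main}).
\item For each fixed $K$, no algorithm separates $\varphi\models\psi$
  from $K\varphi\not\models\psi$, even for binary trees and one currency
  (Theorem~\ref{thm:gap}). So the best constant cannot be approximated
  within any fixed factor.
\end{enumerate}
The decidability theorem of \cite{irs} and its later 2EXPTIME refinement
are the case of (1) in which all credits are zero. We prove (1) and (2)
for a somewhat larger class (Def.~\ref{def:admissible}), which also
contains the safe entailments of \cite{eip-safe}.

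The decision procedure has two ingredients. We first turn the entailment
into a question about a tree automaton of exponential size with prices on
its transitions. We then show that a global bound on the price of runs
implies a local one, and decide the local bound by solving a game.

\subsubsection{Related Work}
Entailment in $\btw$ is 2EXPTIME-complete \cite{pagel,eip-hard}. The upper
bound has been extended to restricted and safe entailments, which drop
establishment \cite{eip-restricted,eip-safe}, and to guarded Boolean
connectives and magic wands \cite{matheja}. Other extensions relax the
syntax of the rules \cite{bozec} or replace heaps by graphs of unbounded
degree \cite{bueri}. None of these logics has credits. Atkey \cite{atkey}
infers credit annotations by proof search and linear programming. We know
of no earlier decision procedure for credits that covers all definitions
of $\btw$.

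For lists and one currency, our questions are those of comparing
min-plus word automata. Exact comparison is undecidable \cite{krob}. The
closest earlier work is by Colcombet and Daviaud \cite{cd}, who proved
that on words a bound by some function implies an affine bound, and that
comparison is decidable up to a factor arbitrarily close to $1$. Result
(2) extends the first of these theorems to trees and to several
currencies, which one run has to respect simultaneously. Result (3) shows
that the second fails on trees. The max-plus problem on words is solved
in \cite{daviaud}.

For one currency, the existence of \emph{some} bounding function could
also be decided by combining the translation of \cite{irs} with regular
cost functions on trees \cite{cl10}. That combination by itself gives
neither linearity nor our complexity bound. Our game adapts the
limitedness game of Boja\'nczyk \cite{bojanczyk} to trees, using the
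scores and the duality argument of Colcombet and L\"oding
\cite{cl08,cl10}. The states of our automaton follow the forests of
partial unfoldings of Pagel and Zuleger \cite{pagel}, and the sorts of
our alphabet follow the base pairs of \cite{brotherston}.

\section{Preliminaries}

We fix a number $r\geq1$ of currencies. A \emph{price} is a vector in
$\nat^r$, and its $i$-th entry is its \emph{$i$-price}. Prices are added
and compared entry by entry, and functions on $\nat$ are applied to them
in the same way. The image of a function $f$ is $\img(f)$, and multiset
union is written $+$.

\subsubsection{Stores, Heaps and States.}
Let $\Loc$ be a countably infinite set of locations, and $\PVar$ a finite
set of pointer variables containing $\nil$. A \emph{state}
$S=\langle s,h\rangle$ consists of a store $s:\PVar\to\Loc$ and a heap
$h$, which is a finite partial map from locations to non-empty tuples of
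locations, undefined at $s(\nil)$. We view $h$ as a set of \emph{cells}
$\ell\mapsto(\ell_1,\ldots,\ell_m)$, with \emph{address} $\ell$ and
\emph{fields} $\ell_1,\ldots,\ell_m$.

\subsubsection{Trees.}
In a \emph{sorted alphabet}, each of the finitely many letters has a sort
and a list of argument sorts, whose length is its arity. Trees are finite
and well sorted, and $pj$ denotes the $j$-th child of node $p$. There is
a \emph{root sort}, which is never an argument sort, and a tree of that
sort is an \emph{input}. We write lca for least common ancestor. The
closure of $m$ nodes under lca has at most $2m$ nodes.

\subsection{Tree Automata and Games}

An \emph{automaton} has finitely many states, some of them initial, and
finitely many transitions $(q,a,q_1,\ldots,q_m,c)$, where $a$ is a letter
of arity $m$ and $c$ is a price. This transition \emph{starts} in $q$,
\emph{reads} $a$ and \emph{sends} $q_j$ in direction $j$. A \emph{run}
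labels each node $p$ of a tree with a transition that reads its letter,
so that the transition at $pj$ starts in the state sent in direction $j$
at $p$. It is \emph{accepting} if the root transition starts in an
initial state. Its price is the sum of the prices of its transitions.
We use two standard results.

\begin{theorem}[\cite{piterman,zielonka}]\label{thm:games}
A B\"uchi word automaton with $m$ states has an equivalent deterministic
parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities,
computable in time polynomial in this bound and in the size of the
alphabet. A parity game with $v$ positions and $m$ priorities is
positionally determined, and can be solved in time $v^{O(m)}$.
\end{theorem}

\subsection{Syntax and Semantics of Separation Logic with Credits}

\subsubsection{Recursive Definitions.}
A \emph{rule} has the form
\[P(\mathbf{x}) ::= \exists\mathbf{z}.~\$c*\Sigma*
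P_1(\mathbf{y}_1)*\cdots*P_m(\mathbf{y}_m)\wedge\Pi .\]
Here $\mathbf{x},\mathbf{z}$ are distinct variables, $c$ is a price,
$\Sigma$ is a possibly empty separating conjunction of points-to atoms
$v\mapsto(v_1,\ldots,v_e)$, and $\Pi$ is a conjunction of equalities and
disequalities. All variables are in $\mathbf{x}\cup\mathbf{z}\cup\PVar$.
An \emph{instance} of the rule for a store $s$ is a valuation $\iota$ of
these variables that extends $s$ and satisfies $\Pi$. It has price $c$,
\emph{conclusion} $P(\iota(\mathbf{x}))$, \emph{calls}
$P_j(\iota(\mathbf{y}_j))$, and one cell for each atom of $\Sigma$.

\subsubsection{Top Level Formulae.}
A \emph{formula} $\varphi$ is a finite disjunction of rule bodies without
parameters, together with a finite set of rules for its predicates. We
treat $\varphi$ as a nullary predicate that is never called, and its
disjuncts as its \emph{top rules}. The two sides of an entailment have
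separate sets of rules.

\begin{definition}
A \emph{derivation} of $\varphi$ in $S=\langle s,h\rangle$ is a finite
tree of instances for $s$ such that (i) the root is an instance of a top
rule, (ii) the conclusions of the children of each node are its calls, in
order, and (iii) the cells of the nodes are the cells of $h$, each
occurring once. Its price is the sum of the prices of its nodes. For
$b\in\nat^r$ we write $S,b\models\varphi$ if $\varphi$ has a derivation
in $S$ of price at most $b$.
\end{definition}

This is the least fixpoint semantics in which $*$ splits both the heap
and the credits, and spare credits may be discarded. As usual,
$\varphi\models\psi$ means that $S,b\models\varphi$ implies
$S,b\models\psi$.

\begin{definition}
A number $K\in\nat$ is a \emph{rate} for $(\varphi,\psi)$ if
$K\varphi\models\psi$. A monotone function $f:\nat\to\nat$ with $f(0)=0$
is a \emph{correction} for $(\varphi,\psi)$ if $S,b\models\varphi$
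implies $S,f(b)\models\psi$.
\end{definition}

Thus $K$ is a rate exactly when $m\mapsto Km$ is a correction. If all
prices are zero, a rate exists if and only if the ordinary entailment is
valid. Unsatisfiability is the case where $\psi$ is $\nil\neq\nil$.

\paragraph{Example.}
Let $\varphi$ and $\psi$ both be $tll(root,\nil,head,\nil)$, with
$(a,b)=(1,0)$ in $\varphi$ and $(a,b)=(1,1)$ in $\psi$. A tree with $m$
leaves has $2m-1$ cells, so $2$ is a rate and $1$ is not. If we add a
rule for nodes with one child, of price $0$ in $\varphi$ and $1$ in
$\psi$, then no rate exists. \qed

\paragraph{Example.}
Consider lists with keys $0$ and $1$. Let $\psi$ guess a position and
charge for every $1$ before it and every $0$ after it. Its cheapest
derivation counts the cells that must be removed to sort the list. Let
$\varphi$ hold one credit for every $1$ directly followed by a $0$. Then
$\psi\models\varphi$, whereas the lists $1^m0^m$ show that
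$(\varphi,\psi)$ has no correction. \qed

\section{Decidability of Entailment up to a Constant Factor}

We use each restriction of \cite{irs} on one side of the entailment only,
and only through its effect on derivations.

\begin{definition}\label{def:admissible}
The pair $(\varphi,\psi)$ is \emph{admissible} if it satisfies 1, 2, and
at least one of 3 and~4.
\begin{enumerate}
\item \emph{Progress}: every non-top rule of $\psi$ has exactly one
  points-to atom.
\item \emph{Connectivity}: in every derivation of $\psi$, the cell of
  each child of a non-root node has as its address a field of the cell
  of that node, or the value of a pointer variable.
\item \emph{Establishment}: in every derivation of $\varphi$, the value
  of each existential variable of a non-root node is the address of a
  cell.
\item \emph{Restrictedness}: in every derivation of $\psi$, one side of
  each disequality has the value of a pointer variable.
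\end{enumerate}
\end{definition}

Prices play no part in this definition. The syntactic conditions that
define $\btw$ imply 1, 2 and 3. Those that define safe entailments
\cite{eip-safe} imply 1, 2 and 4, with the free variables read as pointer
variables.\footnote{In \cite{eip-safe} no variable may denote the null
location. This is expressed here by disequalities $v\neq\nil$, which
respect condition 4.} The algorithm assumes admissibility and does not
test it. The \emph{size} $n$ of $(\varphi,\psi)$ includes all rules and
pointer variables, with prices written as vectors of binary numbers.

\begin{theorem}\label{thm:main}
Let $(\varphi,\psi)$ be an admissible pair of size $n$.
\begin{enumerate}
\item The pair has a correction if and only if it has a rate.
\item In time $2^{2^{\poly(n)}}$ one can decide whether it has a rate
  and, if so, compute one in binary.
\end{enumerate}
In particular, the existence of a rate is 2EXPTIME-complete for $\btw$
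with credits.
\end{theorem}

Sections~\ref{sec:automata} and~\ref{sec:bounds} give the steps of the
proof, and Appendix~\ref{app:proofs} gives the details. The theorem has
two direct consequences. The second concerns formulae without credits.

\begin{corollary}\label{cor}
For admissible pairs $(\varphi,\psi)$, the following problems are in
2EXPTIME.
\begin{enumerate}
\item The prices of $\psi$ are given, and every entry of every price of
  $\varphi$ is either $0$ or an unknown. Are there values of the unknowns
  for which $\varphi\models\psi$?
\item There are no credits, and a set of rules of $\psi$ is marked. Is
  there a $K$ such that every model of $\varphi$ has a derivation of
  $\psi$ that uses marked rules at most $K$ times?
\end{enumerate}
\end{corollary}

\section{From SLRD with Credits to Tree Automata}\label{sec:automata}

Fix an admissible pair. We turn the existential variables of the top
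rules of $\varphi$ into fresh pointer variables. We also replace each
points-to atom in a top rule of $\psi$ by a call to a fresh predicate,
whose only rule is that atom, with price zero. These steps preserve
admissibility and the set of corrections, and increase the size
polynomially. From now on $n$ is the size of the result.

\subsection{Coding the Left-Hand Side}

A code is a derivation of $\varphi$ in which locations are replaced by
reusable \emph{names} from $V=\{1,\ldots,n\}$. A letter is a tuple
$a=(R,\theta,U_1,\ldots,U_m)$. Here $R$ is a rule of $\varphi$, for a
predicate $P(\mathbf{x})$, with calls
$P_1(\mathbf{y}_1),\ldots,P_m(\mathbf{y}_m)$. The map $\theta$ sends the
variables of $R$ and those of $\PVar$ to $V$, and satisfies the
equalities and disequalities of $R$. Put
\[B=\img(\theta),\qquad A=\theta(\mathbf{x}\cup\PVar),\qquad
A_j=\theta(\mathbf{y}_j\cup\PVar).\]
The set $U_j\subseteq A_j$ lists the names allocated by the $j$-th call.
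We require that the addresses of the points-to atoms of $R$ get pairwise
distinct names, that the set $U_0$ of these names omits $\theta(\nil)$,
and that $U_0,\ldots,U_m$ are pairwise disjoint. The sort of $a$ and its
$j$-th argument sort are, respectively,
\[\big(P(\theta(\mathbf{x})),~\theta|_{\PVar},~A\cap(U_0\cup\cdots\cup U_m)\big)
\quad\text{and}\quad
\big(P_j(\theta(\mathbf{y}_j)),~\theta|_{\PVar},~U_j\big),\]
except that letters with a top rule have the root sort. For such letters
$A=B$. A \emph{code} is an input over this alphabet. We write $\mu(a)$
for the price of $R$, and $\mu(t)$ for the sum of these prices over a
code $t$.

To decode $t$, write $\theta_p,A_p,B_p$ for the data at node $p$, and
define injections $\loc_p:B_p\to\Loc$ from the root down. At the root,
choose any injection. At any other node $p$, let $\loc_p$ agree on $A_p$
with the injection of the parent, and \emph{create} a new location for
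each name in $B_p\setminus A_p$. The instances $\loc_p\circ\theta_p$ form
a tree $D_t$, and they have a common store $s_t$. Let $\Int_p$ be the set
of locations created in the subtree of $p$. The construction gives:
\begin{itemize}
\item[(L)] Every location used in the subtree of $p$ lies in
  $\loc_p(A_p)\cup\Int_p$, and no location of $\Int_p$ is used outside
  that subtree. Moreover $\img(s_t)\subseteq\loc_p(A_p)$, and the sets
  $\loc_p(B_p),\Int_{p1},\ldots,\Int_{pm}$ are pairwise disjoint.
\end{itemize}

\begin{lemma}\label{lem:codes}
For each code $t$, the tree $D_t$ is a derivation of $\varphi$, of price
$\mu(t)$, in a state $S_t$. A monotone $f$ with $f(0)=0$ is a correction
if and only if, for each code $t$, the formula $\psi$ has a derivation in
$S_t$ of price at most $f(\mu(t))$.
\end{lemma}

\subsection{Recognizing the Right-Hand Side}

A derivation of $\psi$ in $S_t$ need not follow the shape of $t$. By
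connectivity, however, it enters and leaves each subtree of $t$ only a
few times, and an automaton can record these crossings.

An \emph{atom} is now a predicate of $\psi$ applied to locations. A
\emph{sequent} $\alpha\Leftarrow\Theta$ consists of an atom and a
multiset of atoms. A \emph{partial derivation} is a tree of instances of
rules of $\psi$ in which any rule may be at the root and some calls may
be left open. Its sequent has the conclusion of the root on the left and
the open calls on the right. A \emph{forest} over a set of cells is a
finite multiset of partial derivations that use exactly these cells, once
each. Its \emph{interface} is the multiset of their sequents.

A \emph{cut} replaces two members $\alpha\Leftarrow\Theta+\{\alpha'\}$
and $\alpha'\Leftarrow\Theta'$ of a multiset of sequents by
$\alpha\Leftarrow\Theta+\Theta'$. In a forest, this plugs one partial
derivation into another. We write $\locs(F)$ for the set of locations in
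a multiset of sequents $F$.

Consider the triples $(\lambda,I,F)$ in which $\lambda$ is an injection
from a subset of $V$ to $\Loc$, $F$ is a multiset of sequents with at most
$2n$ atoms in total, and $I\subseteq\locs(F)\setminus\img(\lambda)$. The
set $I$ holds the locations created inside the current subtree. The
states of the automaton $\cA$ are the orbits of these triples under the
permutations of $\Loc$, together with one initial state $q_0$. For a
letter $a$ as above, $(q,a,q_1,\ldots,q_m,c)$ is a transition if it has a
\emph{witness}, which consists of the following data.
\begin{itemize}
\item[(T1)] An injection $\beta:B\to\Loc$ and triples
  $(\beta|_{A_j},I_j,F_j)\in q_j$, such that $\beta(B),I_1,\ldots,I_m$
  are pairwise disjoint.
\item[(T2)] For each cell of the instance $\beta\circ\theta$ of $R$, an
  instance of a non-top rule of $\psi$ with that cell. If $R$ is a top
  rule, there is also one instance of a top rule of $\psi$. All these
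  instances have the store $\beta\circ\theta|_{\PVar}$, and their total
  price is $c$.
\item[(T3)] A multiset $F$ obtained by cuts from $F_1+\cdots+F_m$ and the
  sequents of the instances of (T2). If $R$ is a top rule, then $q=q_0$
  and $F=\{\psi\Leftarrow\emptyset\}$. Otherwise $(\beta|_A,I,F)\in q$,
  where
  $I=\locs(F)\cap\big(\beta(B\setminus A)\cup I_1\cup\cdots\cup I_m\big)$.
\end{itemize}

\begin{lemma}\label{lem:automaton}
The alphabet and the automaton $\cA$ can be computed in time
$2^{\poly(n)}$. For each code $t$, the prices of the accepting runs of
$\cA$ on $t$ are exactly the prices of the derivations of $\psi$
in~$S_t$.
\end{lemma}

\section{Bounding the Price of Runs}\label{sec:bounds}

By Lemmas~\ref{lem:codes} and~\ref{lem:automaton}, it remains to compare
the prices of the runs on a code $t$ with $\mu(t)$. Let $d\geq2$ bound
the arities, and let $c_{\max}\geq1$ bound the entries of the prices of
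all letters and transitions.

\subsection{Ordering the Currencies}

Up to a constant factor, an abundant currency can also be spent wherever
a scarcer one is supplied. We therefore distinguish cases according to
the order of the entries of $\mu(t)$. A \emph{profile} $\pi$ is a list of
$k$ distinct currencies, with $0\leq k\leq r$. Given $\pi$, delete all
letters and transitions that have a non-zero price in an unlisted
currency, and number the listed currencies $1,\ldots,k$ in their order.

A \emph{layering} of a remaining code assigns to each node a \emph{level}
in $\{1,\ldots,k+1\}$. Let $N_i$ be the set of nodes of level at most
$i$. We require that the root has level $1$ and that, for $i\leq k$, the
set $N_i$ is closed under lca and contains every node whose letter has a
positive $i$-price.

The layered codes are the inputs over a sorted alphabet $\Gamma_\pi$. To
obtain it, add to each sort the least level in the subtree, and to each
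letter its own level and the least levels in the subtrees of its
children. Closure under lca is then a condition on single letters. Let
$\cA_\pi$ be $\cA$ after the deletions, reading $\Gamma_\pi$ and ignoring
the added information. In the rest of this section, $i$ ranges over
$1,\ldots,k$.

An \emph{$i$-region} of an input is a connected component of the tree
with $N_i$ removed. The parent of its top node is in $N_i$, so there are
at most $d|N_i|$ such regions. At most one node of $N_i$ is a child of a
node of a given $i$-region, since the lca of two such nodes would lie in
the region. So a region is a tree with at most one hole. The \emph{peak}
of a run is the maximum, over all $i$ and all $i$-regions, of the
$i$-price that the run spends in the region (and $0$ if there are no
regions).

\begin{definition}
An automaton over $\Gamma_\pi$ is \emph{dominated} if there is a monotone
$g:\nat\to\nat$ such that every input has an accepting run whose
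$i$-price is at most $g(|N_i|)$ for all $i$. It has \emph{peak bound} $C$
if every input has an accepting run of peak at most $C$.
\end{definition}

\begin{lemma}\label{lem:profiles}
If $(\varphi,\psi)$ has a correction, then every $\cA_\pi$ is dominated.
If every $\cA_\pi$ has peak bound $C$, then $4r(dC+c_{\max})$ is a rate.
\end{lemma}

\paragraph{Example.}
In the $tll$ example every leaf holds a credit, so $N_1$ contains all
nodes and there are no regions. After the unary rule is added, a chain of
unary nodes can form a region, on which $\psi$ spends an unbounded
amount. \qed

\subsection{From Global to Local Bounds}

The next lemma is the source of linearity. Its proof replaces each region
of an input by a more expensive one, without changing the number of
credits supplied. It treats one currency at a time.

\begin{lemma}\label{lem:local}
Every dominated automaton over $\Gamma_\pi$ has a peak bound.
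\end{lemma}

\subsection{Deciding Local Bounds}

We first pass from sums over regions to counts along branches. In a run,
call a node \emph{$i$-busy} if it lies in an $i$-region and belongs to
the closure under lca of the nodes of that region whose transitions have
a positive $i$-price.

Add $k$ bits to the states of $\cA_\pi$. Bit $i$ is set at a node $p$
exactly when $p\notin N_i$ and either the transition at $p$ has a
positive $i$-price or bit $i$ is set at a child of $p$. The resulting
automaton $\cB_\pi$ has the same runs, up to the bits. A node
$p\notin N_i$ is $i$-busy exactly when its transition has a positive
$i$-price or two of its children have bit $i$ set. We may therefore speak
of $i$-busy \emph{transitions} of $\cB_\pi$.

The \emph{load} of a sequence of transitions is the supremum, over all
$i$, of the number of $i$-busy transitions in a contiguous part that
reads no letter of level at most $i$. The load of a run is the largest
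load of one of its branches.

\begin{lemma}\label{lem:load}
A run of $\cB_\pi$ of peak at most $C$ has load at most $2C$. A run of
load at most $L$ has peak at most $c_{\max}d^L$.
\end{lemma}

In the game $\mathcal{G}_\pi$, two players, Builder and Solver, produce
one branch of an input. Each round starts with a sort, at first the root
sort. Builder chooses a letter $a$ of this sort, and loses if there is
none. If $a$ has arity $0$, the play ends. Otherwise Builder also chooses
a map $\chi$ that assigns a direction to each transition of $\cB_\pi$
reading $a$. Solver answers with a direction $j$ and a set
$\Delta\subseteq\chi^{-1}(j)$. The next round starts with the $j$-th
argument sort of $a$.

A \emph{thread} picks one transition from each set $\Delta$ played. The
first must start in an initial state, and each later one in the state
that its predecessor sends in the chosen direction. Solver wins a finite
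play if some thread can be continued in the same way by a transition
reading the last letter. She wins an infinite play unless, for some $i$,
only finitely many letters have level at most $i$ and some thread has
infinitely many $i$-busy transitions.

\begin{lemma}\label{lem:game}
If $\cA_\pi$ has a peak bound, then Solver wins $\mathcal{G}_\pi$.
Conversely, if she wins, then $\cA_\pi$ has a peak bound. In time
$2^{2^{\poly(n)}}$ one can decide whether she wins and, if so, compute a
peak bound in binary.
\end{lemma}

The decision procedure solves $\mathcal{G}_\pi$ for every profile $\pi$,
and reports a rate exactly when Solver wins all these games.

\section{Undecidability for a Fixed Factor}

The rate computed above may be much larger than necessary. We show that
this cannot be repaired, not even approximately. A \emph{probabilistic
automaton} here has the letters $1$ and $2$, a start state, accepting
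states, and a transition function $\delta(q,a,e)$, where $e\in\{0,1\}$ is
the outcome of a fair coin. We use the gap theorem of Condon and Lipton,
in the form given by Rote \cite[Theorem~1 and Sect.~4.3]{rote}.

\begin{theorem}[\cite{condon,rote}]\label{thm:pfa}
Fix a rational $\varepsilon$ with $0<\varepsilon<1/2$. No algorithm
separates the probabilistic automata that accept every word with
probability at most $\varepsilon$ from those that accept some word with
probability above $1-\varepsilon$.
\end{theorem}

Given such an automaton and a number $K\geq1$, add a letter $0$ with
$\delta(q,0,e)=q$. Let $w_q=K+2$ if $q$ is accepting, and $w_q=0$
otherwise. Write $\nil^a$ for $a$ copies of $\nil$. We take the following
rules, for all states $q$, letters $a\in\{0,1,2\}$ and $e\in\{0,1\}$:
\[\begin{array}{rcl}
T(x) & ::= & \$1*x\mapsto(\nil)~~|~~
  \exists y,z.~x\mapsto(y,z,\nil^a)*T(y)*T(z)\\[1mm]
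P_q(x) & ::= & \$w_q*x\mapsto(\nil)\\
 & | & \exists y,z.~x\mapsto(y,z,\nil^a)*
  P_{\delta(q,a,e)}(y)*P_{\delta(q,a,1-e)}(z)
\end{array}\]
The two children of a node stand for the two outcomes of the coin. The
derivation of $P_q$ decides which child stands for which outcome, so the
letters in the tree cannot be adapted to the outcomes.

\begin{theorem}\label{thm:gap}
Fix an integer $K\geq1$. No algorithm, given $\btw$ formulae
$\varphi,\psi$ with credits in one currency, answers yes whenever
$\varphi\models\psi$, and no whenever $K\varphi*\$b\not\models\psi$ for
all $b\in\nat$. This holds even if all predicates are unary and define
binary trees, and $K+2$ is known to be a rate.
\end{theorem}

\section{Conclusions and Future Work}

For progressing, connected and established definitions, entailment
extends to credits in several currencies at no cost in complexity,
provided that the credits are compared up to a constant factor. That
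proviso is necessary, since the comparison is undecidable for every fixed
positive factor. We do not know whether the triply exponential rate
produced by our procedure is needed in the worst case. Our rules store
fixed amounts of credit. Amounts that depend on numerical parameters, as
used for polynomial potentials, remain to be studied.

\appendix

\section{Scores and Guides}\label{app:scores}

This appendix prepares the proof of Lemma~\ref{lem:game}, following
\cite{cl08,bojanczyk}. Fix $\cB_\pi$ and an integer $L\geq1$. A
\emph{score} is either $\infty$ or an integer $x$ with
$0\leq x<(L+1)^k$. A finite score has $k$ digits in base $L+1$, where
digit $i$ has weight $(L+1)^{k-i}$.

A transition $\delta$ that reads a letter of level $e$ acts on scores as
follows. It sets the digits $i\geq e$ to zero, and then adds
$(L+1)^{k-i}$ for each $i$ for which $\delta$ is $i$-busy. The result
$\delta(x)$ is $\infty$ if $x=\infty$ or if the sum reaches $(L+1)^k$.
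This action is monotone. A sequence of transitions is \emph{safe from
$x$} if applying them in turn to $x$ produces only finite scores. It is
\emph{safe} if it is safe from $0$.

\begin{lemma}\label{lem:scores}
A sequence of load at most $L$ is safe. A safe sequence has load at most
$(L+1)^k$.
\end{lemma}
\begin{proof}
If the load is at most $L$, then digit $i$ counts the $i$-busy
transitions since the last letter of level at most $i$, and no carry
occurs. Conversely, consider a part of a safe sequence with no letter of
level at most $i$. Along it, $\lfloor x/(L+1)^{k-i}\rfloor$ never
decreases, increases at each $i$-busy transition, and stays below
$(L+1)^i$. \qed
\end{proof}

A \emph{guide} on a tree assigns a direction to each pair of an inner
node and a transition that reads its letter. A \emph{trace} of the guide
from $q$ is a sequence of transitions that reads a path from the root to
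a leaf. The first starts in $q$. After each transition at an inner node,
the path takes the direction given by the guide, and the next transition
starts in the state sent in that direction.

\begin{lemma}\label{lem:guides}
An input has an accepting run whose branches are all safe if and only if
every guide on it has a safe trace from an initial state.
\end{lemma}
\begin{proof}
``$\Rightarrow$'' Follow the guide through the run.

``$\Leftarrow$'' Let $W(p,q)$ be the set of scores $x$ for which the
subtree of $p$ has a run that starts in $q$ and whose branches are all
safe from $x$. By monotonicity these sets are downward closed, so they
are linearly ordered by inclusion. Define a guide that sends the
transition $(q,a,q_1,\ldots,q_m,c)$ at $p$ in a direction $j$ for which
$W(pj,q_j)$ is least. Take a safe trace of this guide from an initial
state.

We claim that if the trace reaches node $p$ in state $q$ with score $x$,
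then $x\in W(p,q)$. This is clear at the leaf. At an inner node with
transition $\delta$, backward induction puts $\delta(x)$ in the least of
the sets $W(pj,q_j)$, hence in all of them. Placing the corresponding
runs below $\delta$ proves the claim. At the root, the claim gives the
required run. \qed
\end{proof}

\section{Missing Proofs}\label{app:proofs}

\proofof{Lemma \ref{lem:codes}}
We show from the leaves up that the cells in the subtree of $p$ have
distinct addresses, and that the addresses outside $\Int_p$ form the set
$\loc_p(A_p\cap(U_0\cup\cdots\cup U_m))$. The addresses at $p$ itself
form $\loc_p(U_0)$. By induction and well-sortedness, those in the
subtree of $pj$ form the union of $\loc_p(U_j)$ and a subset of
$\Int_{pj}$. These sets are pairwise disjoint, by (L) and the
disjointness of the $U_j$, and the claim follows. No address is
$s_t(\nil)$, since $\theta_p(\nil)\notin U_0$ at every node. So the cells
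of $D_t$ and the store $s_t$ form a state $S_t$, in which $D_t$ is a
derivation of price $\mu(t)$. This also proves the ``only if'' part.

For the ``if'' part, let $D$ be a derivation of $\varphi$ in
$S=\langle s,h\rangle$, with instance $\iota_p$ at node $p$. Choose maps
$\theta_p$ from the root down so that $\theta_p(v)=\theta_p(v')$ exactly
when $\iota_p(v)=\iota_p(v')$, and so that parameters and pointer
variables keep the names passed by the parent. This is possible because
$\iota_p$ gives them the values passed by the parent, and because there
are at most $n$ variables. Define $\loc_p$ as in the decoding. Send the
location introduced at $p$ for the name $\theta_p(v)$ to $\iota_p(v)$.
By induction from the root, this defines a map $\gamma$ with
$\gamma\circ\loc_p\circ\theta_p=\iota_p$ for all $p$.

The decoded cells have distinct addresses, because their images under
$\gamma$ do. At each $p$, let $U_j$ be the set of names $\nu\in A_j$ for
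which $\loc_p(\nu)$ is the address of a cell in the subtree of $pj$. By
(L), these sets complete the maps $\theta_p$ to a code $t$, and $\mu(t)$
is the price of $D$. The map $\gamma$ sends $s_t$ to $s$, and the cells of
$S_t$ bijectively to those of $S$. Moreover, for $u\in\PVar$,
\begin{equation}\label{eq:gamma}
\gamma(\ell)=s(u)\quad\text{implies}\quad\ell=s_t(u).
\end{equation}
Indeed, $\ell=\loc_p(\theta_p(v))$ for some $p$ and $v$. Then
$\iota_p(v)=\iota_p(u)$, and so $\theta_p(v)=\theta_p(u)$.

By hypothesis, $\psi$ has a derivation $E$ in $S_t$ of price at most
$f(\mu(t))$. It suffices to extend $\gamma$ to $\Loc$ so that it
preserves the disequalities of $E$. Then $\gamma(E)$ is a derivation in
$S$ of the same price, and monotonicity of $f$ concludes the proof.

Suppose that establishment holds. Applied to $D_t$, it shows that every
location of $D_t$ is an address or lies in $\img(s_t)$. Since $\gamma$ is
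injective on addresses and satisfies (\ref{eq:gamma}), it is injective,
and it extends to a permutation. Suppose instead that restrictedness
holds. Send all remaining locations to one location outside $\img(s)$.
Then (\ref{eq:gamma}) holds on all of $\Loc$, so every disequality with a
side in $\img(s_t)$ is preserved. \qed

\proofof{Lemma \ref{lem:automaton}}
A letter has a description of polynomial length. A state or a witness
mentions polynomially many locations, so up to a permutation it has such
a description too. They can all be enumerated and checked in time
$2^{\poly(n)}$. Fix a code $t$, and let $X_p$ be the set of cells of
$D_t$ in the subtree of $p$.

\emph{From derivations to runs.} Let $E$ be a derivation of $\psi$ in
$S_t$. By progress, its non-root nodes correspond bijectively to the
cells. For a non-root node $p$ of $t$, restrict $E$ to the nodes whose
cells are in $X_p$. This is a forest, and we let $F_p$ be its interface.
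For the root of $t$, take all of $E$.

For non-root $p$, the multiset $F_p$ has one atom for each edge of $E$
with exactly one end in $X_p$. At most $n$ such edges leave the root of
$E$. Consider any other such edge, and let $\ell$ be the address at its
lower end. By connectivity, either $\ell\in\img(s_t)$, or $\ell$ occurs
both in a cell of $X_p$ and in a cell outside $X_p$. In both cases
$\ell\in\loc_p(A_p)$, by (L). Different edges have different lower ends,
so there are at most $n$ of these edges. Hence $F_p$ has at most $2n$
atoms.

Define, from the leaves up,
\[I_p=\locs(F_p)\cap\big(\loc_p(B_p\setminus A_p)\cup
I_{p1}\cup\cdots\cup I_{pm}\big)\subseteq\Int_p .\]
Label each non-root $p$ with the orbit of $(\loc_p|_{A_p},I_p,F_p)$, and
the root with $q_0$. At $p$, take $\beta=\loc_p$. Then (T1) follows from
(L). For (T2), take the nodes of $E$ whose cells belong to $p$, and also
the root of $E$ if $p$ is the root. For (T3), cut along the edges of $E$
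that join these nodes and the forests of the children of $p$. Each cut
joins two different partial derivations, because $E$ is a tree. We obtain
an accepting run that charges each node of $E$ once.

\emph{From runs to derivations.} Fix an accepting run. We show that for
each non-root $p$ there is a forest over $X_p$, for the store $s_t$, with
two properties. Its price is that of the run on the subtree of $p$, and
its interface $F'$ is such that
\begin{equation}\label{eq:type}
\big(\loc_p|_{A_p},~\locs(F')\cap\Int_p,~F'\big)
\text{ belongs to the state at } p .
\end{equation}
Take a witness for the transition at any node $p$. By induction, the
children have forests $\Phi_j$ with interfaces $F'_j$. For each $j$ there
is a permutation $\sigma_j$ that maps the triple $(\beta|_{A_j},I_j,F_j)$
of the witness to the triple (\ref{eq:type}) of $pj$. Define $\tau$ on
the locations of the witness as follows. On $\beta(B)$ it is
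$\loc_p\circ\beta^{-1}$. On $I_j$ it is $\sigma_j$, so that
$\tau(I_j)\subseteq\Int_{pj}$. The remaining locations go to distinct
locations not used in $D_t$. By (T1) and (L), $\tau$ is well defined and
injective.

Let $Y_j=\loc_p(A_j)\cup\Int_{pj}$. The map $\tau\circ\sigma_j^{-1}$
sends $F'_j$ to $\tau(F_j)$, and it fixes the locations of $F'_j$ that
lie in $Y_j$. Any other location of $F'_j$ is sent by $\sigma_j^{-1}$
outside $\beta(A_j)\cup I_j$, and then by $\tau$ outside $Y_j$. So some
permutation of $\Loc$ fixes $Y_j$ pointwise and sends $F'_j$ to
$\tau(F_j)$. By (L), it fixes $s_t$ and the cells of $X_{pj}$. Applying
it to $\Phi_j$ gives a forest over $X_{pj}$ with interface $\tau(F_j)$
and the same price.

Add the images under $\tau$ of the instances of (T2). They are instances
for $s_t$, and their cells are those of $p$. Performing the cuts of (T3)
gives a forest over $X_p$ of the right price, with interface $\tau(F)$.
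The locations of the witness that $\tau$ sends into $\Int_p$ are exactly
those of $\beta(B\setminus A)\cup I_1\cup\cdots\cup I_m$. This proves
(\ref{eq:type}) for non-root $p$. At the root the interface is
$\{\psi\Leftarrow\emptyset\}$, so the forest is a derivation of $\psi$ in
$S_t$. \qed

\proofof{Lemma \ref{lem:profiles}}
Let $f$ be a correction and $t$ a layered code for $\pi$. By
Lemmas~\ref{lem:codes} and~\ref{lem:automaton}, $\cA$ has an accepting
run on $t$ of price at most $f(\mu(t))$. Since $f(0)=0$, this run uses no
deleted transition. Also $\mu_i(t)\leq c_{\max}|N_i|$. So $\cA_\pi$ is
dominated, with $g(m)=f(c_{\max}m)$.

For the second claim, let $t$ be a code. Let $\pi$ list the currencies in
which $\mu(t)$ is positive, so that
$1\leq\mu_1(t)\leq\cdots\leq\mu_k(t)$. Let $N_i$ be the closure under lca
of the root and the nodes whose letters have a positive price in one of
the currencies $1,\ldots,i$. This defines a layering, and
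\[|N_i|\leq2\big(1+\mu_1(t)+\cdots+\mu_i(t)\big)\leq4r\,\mu_i(t).\]
A run of $\cA_\pi$ of peak at most $C$ has $i$-price at most
$c_{\max}|N_i|$ on $N_i$, and at most $Cd|N_i|$ on the $i$-regions. It
spends nothing in the unlisted currencies. Its price is therefore at most
$4r(dC+c_{\max})\mu(t)$, and Lemmas~\ref{lem:codes}
and~\ref{lem:automaton} apply. \qed

\proofof{Lemma \ref{lem:local}}
For $j=k+1,k,\ldots,1$ we prove the lemma, for all automata over
$\Gamma_\pi$, with domination and peaks restricted to the currencies
$i\geq j$. For $j=k+1$, both properties say that every input has an
accepting run. Let $j\leq k$, and let $\mathcal{C}$ be an automaton that
is dominated, with function $g$, in the currencies $i\geq j$.

A \emph{piece} is a non-empty tree with at most one hole and no letter of
level at most $j$. Its \emph{kind} consists of its sort and the sort of
its hole, if it has one. An \emph{entry} for this kind consists of a
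state for the top and a state for the hole, if there is one. For a piece
$Z$ and an entry $e$, let $v(Z,e)$ be the least peak of a run on $Z$ with
these boundary states, or $\infty$ if there is no such run. The
$j$-regions of an input are pieces. For $i\geq j$, every $i$-region lies
in a $j$-region and is determined by the levels in it. So the peak of a
run is the largest peak of its restrictions to the $j$-regions.

Call a set $E$ of entries \emph{blocked} for a kind if, for every $M$,
some piece $Z$ of that kind has $v(Z,e)>M$ for all $e\in E$. If $E$ is
not blocked, there is a number $M_E$ such that every piece of that kind
has an entry $e\in E$ with $v(Z,e)\leq M_E$. There are finitely many
kinds and sets, so some $C$ bounds all the numbers $M_E$. Then, for every
piece $Z$, the set
\[E(Z)=\{e\mid v(Z,e)>C\}\]
is blocked for the kind of $Z$.

We claim that $C$ is a peak bound. Suppose that an input $t$ has no
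accepting run of peak at most $C$, and let $m$ be the size of its set
$N_j$. Given $M$, replace each $j$-region $Z$ of $t$ by a piece $Z'$ of
the same kind with $v(Z',e)>M$ for all $e\in E(Z)$. The result $t_M$ is
an input, again with $|N_j|=m$. It has no accepting run of peak at most
$M$. Indeed, such a run would use on each $Z'$ an entry outside $E(Z)$.
Replacing its part on each $Z'$ by a run on $Z$ with the same entry and
peak at most $C$ would give an accepting run on $t$ of peak at most $C$.

Let $\mathcal{C}'$ be the disjoint union of two automata. The first has
zero prices and accepts the inputs with $|N_j|>m$. The second simulates
$\mathcal{C}$, keeps in its state the $j$-price spent in the current
subtree, and requires it to be at most $g(m)$. Then $\mathcal{C}'$ is
dominated in the currencies $i>j$, with the same $g$. By induction it has
a peak bound $C'$ for these currencies. Only the second automaton can
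accept $t_M$. So $\mathcal{C}$ has an accepting run on $t_M$ whose peak,
over all $i\geq j$, is at most $\max(g(m),C')$. This number does not
depend on $M$, and taking $M$ equal to it gives a contradiction. \qed

\proofof{Lemma \ref{lem:load}}
If the peak is at most $C$, an $i$-region has at most $C$ transitions of
positive $i$-price, hence at most $2C$ $i$-busy nodes. A contiguous part
of a branch that avoids $N_i$ lies in one $i$-region, so the load is at
most $2C$.

Suppose that the load is at most $L$. The $i$-busy nodes of an $i$-region
are closed under lca. If there are any, they form a tree under the
ancestor order, with at most $d$ children per node and at most $L$ nodes
per branch. So there are at most $d^L$ of them, and they include all
nodes of the region that have a positive $i$-price. \qed

\proofof{Lemma \ref{lem:game}}
\emph{From a peak bound to a strategy.} Let $C$ be a peak bound, and use
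the scores of Appendix~\ref{app:scores} with $L=2C+1$. Solver keeps a
score $x(q)$ for each state $q$. At first it is $0$ on the initial states
and $\infty$ on the others. She maintains this invariant: every guide on
every tree of the current sort has, for some $q$, a trace from $q$ that
is safe from $x(q)$. It holds initially, by Lemmas~\ref{lem:load},
\ref{lem:scores} and~\ref{lem:guides}.

Suppose that Builder plays $(a,\chi)$. For each direction $j$ and state
$q'$, let $x_j(q')$ be the least value of $\delta(x(q))$ over the
transitions $\delta\in\chi^{-1}(j)$ that send $q'$ in direction $j$,
where $q$ is the state in which $\delta$ starts. It is $\infty$ if there
is no such transition. For some $j$, the invariant holds for $x_j$ and
the $j$-th argument sort. Otherwise each direction would have a tree and
a guide that refute it. Placing these below $(a,\chi)$ would refute the
current invariant, by monotonicity.

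Solver plays this $j$, together with the set $\Delta$ of the transitions
that attain a finite minimum $x_j(q')$, and she replaces $x$ by $x_j$. By
induction on the rounds, every state with a finite score is reached by a
thread, and every thread that reaches a state $q$ has the finite score
$x(q)$. If Builder plays a letter of arity $0$, the invariant, applied to
this one-node tree, shows that Solver wins. In an infinite play every
thread is safe. It has finite load by Lemma~\ref{lem:scores}, so she wins
again.

\emph{Solving the game.} Since $k$ and $d$ are $O(n)$, both $\Gamma_\pi$
and $\cB_\pi$ have size at most $N$, for some $N=2^{\poly(n)}$. There are
$2^{\poly(N)}$ possible rounds. A B\"uchi automaton with $\poly(N)$
states recognizes the infinite plays lost by Solver. It guesses $i$, a
thread, and a point after which no letter has level at most $i$.
Determinize it by Theorem~\ref{thm:games}, and record also the current
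sort and the set of states reached by threads. This turns
$\mathcal{G}_\pi$ into a parity game with $2^{\poly(N)}$ positions and
$\poly(N)$ priorities, which can be solved in time $2^{\poly(N)}$.

\emph{From a strategy to a peak bound.} Suppose that Solver wins, and fix
a positional winning strategy in the parity game. Let $M$ be the number
of positions and $Q$ the set of states of $\cB_\pi$, and use the scores
with $L=M|Q|$. Take any input and any guide on it. Let Builder play the
letters of the input and the choices of the guide, along the branch that
Solver selects. The play ends at a leaf and Solver wins it. The completed
thread $\delta_0,\ldots,\delta_e$ is a trace of the guide from an initial
state.

This trace has load at most $L$. Otherwise, for some $i$, a contiguous
part with no letter of level at most $i$ contains two $i$-busy
transitions $\delta_u,\delta_v$, with $u<v$, that start in the same state
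and whose rounds start in the same position. Builder can then repeat the
rounds $u,\ldots,v-1$ forever, and Solver repeats her answers. The thread
$\delta_0\cdots\delta_{u-1}(\delta_u\cdots\delta_{v-1})^\omega$ makes her
lose, a contradiction.

By Lemmas~\ref{lem:scores} and~\ref{lem:guides}, every input therefore has
an accepting run of load at most $(L+1)^k$. By Lemma~\ref{lem:load},
$c_{\max}d^{(L+1)^k}$ is a peak bound. This number has
$2^{2^{\poly(n)}}$ binary digits, and can be computed within the stated
time. \qed

\proofof{Theorem \ref{thm:main}}
If there is a correction, then every $\cA_\pi$ is dominated
(Lemma~\ref{lem:profiles}) and has a peak bound (Lemma~\ref{lem:local}),
so Solver wins every $\mathcal{G}_\pi$ (Lemma~\ref{lem:game}). If she
wins every $\mathcal{G}_\pi$, then Lemma~\ref{lem:game} computes peak
bounds, and Lemma~\ref{lem:profiles} turns the largest of them into a
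rate. A rate gives a correction. So the three properties are equivalent.
There are at most $(r+1)^r$ profiles, and the total time is
$2^{2^{\poly(n)}}$. With zero prices the problem is ordinary entailment,
which is 2EXPTIME-hard for progressing, connected and established
definitions \cite{eip-hard}. \qed

\proofof{Corollary \ref{cor}}
(1) Set all unknowns to $1$. If $K$ is a rate, then giving every unknown
the value $K$ is a solution. Conversely, raising prices on the left
preserves an entailment, so any upper bound on the values in a solution
is a rate. (2) Give price $1$ to the top rules of $\varphi$ and to the
marked rules, and price $0$ to all others. The rates are then the
required bounds $K$. \qed

\proofof{Theorem \ref{thm:gap}}
Apply Theorem~\ref{thm:pfa} with $\varepsilon=1/(K+2)$. The letter $0$
does not change acceptance probabilities. Let $\varphi=T(u)$ and
$\psi=P_{q_s}(u)$, where $u$ is a pointer variable and $q_s$ is the start
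state. The rules are progressing, connected and established. A model of
$\varphi$ is a binary tree in which the number of fields of an inner node
determines its letter. Its price under $\varphi$ is its number $m$ of
leaves. The derivations of $\psi$ in it correspond to the choices of a
bit $e$ at each inner node. They have price at most $(K+2)m$, so $K+2$ is
a rate.

Suppose that every word is accepted with probability at most
$\varepsilon$. Choose the bits independently and uniformly. Along the
path to a fixed leaf, each node uses either $e$ or $1-e$, according to
the direction taken, and these values are again independent and uniform.
So the leaf receives an accepting state with the acceptance probability
of the word on its path. The expected price is at most
$(K+2)\varepsilon m=m$. Hence some derivation has price at most $m$, and
$\varphi\models\psi$.

Suppose that a word $w$ is accepted with probability above
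$1-\varepsilon$, and let $b\in\nat$. Append letters $0$ until
$2^{|w|}\geq b$. Take the complete binary tree of depth $|w|$ in which
every branch spells $w$. Let $\Pr_q(w)$ be the probability of accepting
$w$ from $q$. Since
\[2\,{\textstyle\Pr_q}(aw')={\textstyle\Pr_{\delta(q,a,e)}}(w')+
{\textstyle\Pr_{\delta(q,a,1-e)}}(w')\]
holds for both values of $e$, induction on $|w|$ shows that every
derivation of $P_q(u)$ in this tree has price $(K+2)2^{|w|}\Pr_q(w)$. For
$q=q_s$ this exceeds $(K+1)2^{|w|}\geq K2^{|w|}+b$. Hence
$K\varphi*\$b\not\models\psi$. \qed

\end{document}
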